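# Sector and Disk Margins of Inverse Optimal ISSf Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which actuator uncertainties an inverse optimal input-to-state safe (ISSf) controller can tolerate. Lyu, Hong, Xie and Krstic obtained the margin $[1/2,\infty)$ for an unknown constant gain, with a feedback that may be unbounded on compact sets. Under their barrier condition, with a locally bounded baseline control, we construct a locally bounded inverse optimal controller that tolerates every memoryless actuator in any prescribed sector $[\sigma_1,\infty)$, $\sigma_1>0$. For compact safe sets, such a controller exists whenever ISSf and input-to-state stability are achievable by feedback. Now let the safe set be compact and let its boundary satisfy a transversality condition. The same controller can then also tolerate all nonlinear dynamic actuators in a prescribed finite disk whose stored energy fades at a prescribed rate. It keeps the safe set exactly invariant when the disturbance vanishes, and it changes the nominal control inside that set only in an arbitrarily thin layer. For two classes of plants, we prove that the disk can be enlarged to the classical half-plane, for arbitrarily thin layers, if and only if the nominal control is conservative. For fully actuated plants with a connected safe interior, we find the exact leading constant of the least control amplitude required by a large disk and a thin layer. The negative results on dynamic actuators use linear time-varying actuators.

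## I. Introduction

### A. Safety and Barrier Functions

A safety filter overrides a nominal controller $u_0$ to keep the state in a safe set $\mathcal S=\{h\ge0\}$ [3]. When disturbances act, invariance is replaced by input-to-state safety (ISSf), which bounds the violation by the size of the disturbance [4]. Krstic [2] showed that a large family of ISSf filters is inverse optimal: each of them solves a differential game that rewards safety and penalizes deviation from $u_0$.

### B. Margins of Optimal Controllers

In stabilization, optimality brings robustness [5], [6]. The *gain margin* concerns unknown constants at the input, and the *sector margin* concerns memoryless nonlinearities. The *disk margin* concerns dynamic actuators and contains the phase margin. The classical disk is the half-plane $\operatorname{Re}s\ge1/2$, and it can be obtained by rescaling a control Lyapunov function. This is the domination redesign of [6], developed further in [7]–[9].

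### C. Margins of Safety Filters

The closest work is that of Lyu, Hong, Xie and Krstic [1]. Their Theorem 2 relates the achievability of ISSf to inverse optimality. Their Theorem 5 redesigns an inverse optimal ISSf controller so that it tolerates each constant gain in $[1/2,\infty)$. Lu et al. [10] give gain margins for adaptive high-order filters under sign conditions on the drift and the nominal control. Gain margins of a universal formula appear in [11], and margins for linear plants in [12], [13].

Buch, Liao and Seiler [14] treat finite sectors by pointwise optimization. Seiler, Jankovic and Hellström [15] treat unmodeled dynamics through exponentially weighted integral quadratic constraints. Their uncertainty model includes delays, which ours does not. Their filter is safe as long as its optimization problem is feasible, and they note that feasibility can fail.

### D. Problem and Motivation

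The redesign in [1] can be unbounded, and it can lose safety under an arbitrarily small lag (Examples 1 and 2). The stabilization theory does not directly repair this, because it makes the whole control a gradient term, whereas a filter should keep $u_0$. This leaves two questions.

- Can an inverse optimal ISSf controller have sector and disk margins while preserving the nominal control?
- Which margins are out of reach, and how much control effort do the attainable ones need?

### E. Contributions

- Under the barrier condition of [1], with a locally bounded baseline control, we replace the gain margin $[1/2,\infty)$ by any sector margin $[\sigma_1,\infty)$, using a locally bounded controller (Theorem 1). For compact $\mathcal S$, this margin is achievable exactly when ISSf and input-to-state stability (ISS) are (Theorem 2).
- For compact $\mathcal S$ with a transversal boundary, we add any finite disk margin with a positive fading rate, and hence any phase margin below $90^\circ$ (Theorem 3, the main result). Inside $\mathcal S$, the control differs from $u_0$ only where $h<\delta$.
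- In the same setting, we show that circulation of $u_0$ obstructs the half-plane margin. It is the only obstruction for smooth bracket-generating inputs, and for constant input matrices with convex $\mathcal S$ (Theorem 4).
- If moreover the plant is fully actuated and $\operatorname{Int}\mathcal S$ is connected, we determine the least control amplitude to leading order, as the disk grows and then the layer shrinks (Theorem 5).

### F. Notation

We write $|x|_{\mathcal S}$ for the distance from $x$ to $\mathcal S$, and $\|w\|_t$ for the essential supremum of $|w|$ on $[0,t]$. The classes $K_\infty$ and $KL$ are the usual ones, and $EK_\infty$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$. For $\gamma,\gamma'\in K_\infty$, put $\ell\gamma(s)=\int_0^s(\gamma')^{-1}$. Young's inequality reads $|y_1^{\mathrm T}y_2|\le\gamma(|y_1|)+\ell\gamma(|y_2|)$. A *feedback* is a locally bounded Borel function of the state.

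## II. Preliminaries

### A. Plant and Barrier Condition

The plant is
$$\dot x=f(x)+g_1(x)w+g_2(x)v,\qquad x\in\mathbb R^n,\quad v\in\mathbb R^m,\tag{1}$$
with locally Lipschitz $f,g_1,g_2$ and a bounded measurable disturbance $w$. The input $v$ is the output of an actuator driven by the command $u=k(x)$. The nominal control $u_0(x)$ is continuous.

A *barrier candidate* for a nonempty closed set $\mathcal S$ is a $C^1$ function $h$ with $\mathcal S=\{h\ge0\}$, $\partial\mathcal S=\{h=0\}$ and
$$a_1(|x|_{\mathcal S})\le\max\{-h(x),0\}\le a_2(|x|_{\mathcal S}),\qquad a_1,a_2\in K_\infty.\tag{2}$$
Throughout, $b=(L_{g_2}h)^{\mathrm T}$.

**Assumption 1.** There are a barrier candidate $h$, a continuous $M\ge0$, $\alpha\in EK_\infty$, and $\gamma$ with $\gamma,\gamma'\in K_\infty$, such that
$$F:=L_fh-\ell\gamma(2|L_{g_1}h|)+M|b|\ge-\alpha(h)\quad\text{on }\mathbb R^n.\tag{3}$$

The hypothesis of [1, Theorem 5] is (3) with $b^{\mathrm T}(u_0+R^{-1}b)$ in place of $M|b|$. It implies Assumption 1 whenever the baseline control $u_0+R^{-1}b$ is locally bounded.

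**Assumption 2.** The set $\mathcal S$ is compact, and $L_fh$, $L_{g_1}h$, $L_{g_2}h$ have no common zero on $\partial\mathcal S$.

This transversality condition allows $L_{g_2}h$ to vanish on the boundary.

### B. Uncertain Actuators

An actuator is a system
$$\dot z=\eta(t,z,u),\qquad v=\Delta(t,z,u)$$
of any finite order. The maps $\eta,\Delta$ are locally bounded, measurable in $t$, and continuous in $(z,u)$. For $0<\sigma_1<\sigma_2\le\infty$, put
$$Q(u,v)=u^{\mathrm T}y-\mu|y|^2,\qquad y=v-\sigma_1u,\qquad \mu=\frac1{\sigma_2-\sigma_1}.$$
The class $\mathcal A(\sigma_1,\sigma_2,\lambda)$ consists of the actuators that are dissipative [19] in the following sense. Some positive definite, radially unbounded $C^1$ function $W(z)$ satisfies
$$\nabla W(z)\,\eta(t,z,u)\le-\lambda W(z)+Q(u,\Delta(t,z,u))\quad\text{for all }t,z,u.\tag{4}$$
For memoryless actuators we take $W=0$.

When $\sigma_2<\infty$, we have $Q=\mu(v-\sigma_1u)^{\mathrm T}(\sigma_2u-v)$. By the bounded real lemma, the class then contains the minimal realizations of every scalar $G$ such that $G(s-\lambda/2)$ is stable and has its Nyquist plot in the disk with diameter $[\sigma_1,\sigma_2]$. If $\sigma_1\sigma_2=1$, this disk contains all phase shifts up to $\arccos(2/(\sigma_1+\sigma_2))$. The case $\sigma_2=\infty$ is the half-plane.

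Let $U(x)$ be the set of all limits of $k(x_j)$ with $x_j\to x$, so that $k(x)\in U(x)$. Closed-loop solutions are those of the differential inclusion obtained by taking the convex hull of the right-hand side over $u\in U(x)$. They exist locally, can be continued while bounded, and include all Carathéodory solutions [22].

**Definition 1.** A feedback has the *disk margin* $\mathcal A(\sigma_1,\sigma_2,\lambda)$ if there are $\beta\in KL$ and $\rho\in K_\infty$ such that, for every actuator in this class, every solution satisfies
$$|x(t)|_{\mathcal S}\le\beta\big(|x(0)|_{\mathcal S}+W(z(0)),t\big)+\rho(\|w\|_t)\tag{5}$$
on its interval of existence. It has the *sector margin* $[\sigma_1,\infty)$ if the same holds for all memoryless actuators with $u^{\mathrm T}v\ge\sigma_1|u|^2$.

Estimate (5) contains both ISSf and ISS with respect to $\mathcal S$. In particular, if $w=0$ and the actuator starts at rest, the state never leaves $\mathcal S$.

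### C. Inverse Optimality

**Definition 2** (after [2]). A feedback $k$ is *inverse optimal* for $u_0$ if
$$k=u_0+2R^{-1}(L_{g_2}H)^{\mathrm T},$$
where $R(x)=R(x)^{\mathrm T}>0$, the function $H$ is $C^1$ and has the same sign as $h$, and
$$l:=-4\big[L_{f+g_2u_0}H-\ell\gamma(2|L_{g_1}H|)+L_{g_2}H\,R^{-1}(L_{g_2}H)^{\mathrm T}\big]$$
is continuous and satisfies $l\le4\tilde\alpha(h)$, for some $\tilde\alpha\in EK_\infty$ and some $\gamma$ with $\gamma,\gamma'\in K_\infty$.

For $v=u$, completing squares gives
$$\begin{aligned}&4\dot H+l-(u-u_0)^{\mathrm T}R(u-u_0)+4\gamma(|w|/2)\\&\quad=-(u-k)^{\mathrm T}R(u-k)+4\big[\gamma(|w|/2)+\ell\gamma(2|L_{g_1}H|)+L_{g_1}H\,w\big].\end{aligned}$$
The last bracket has minimum zero over $w$. Thus $4H$ solves the Hamilton–Jacobi–Isaacs equation, with maximizer $k$, of the game
$$\sup_u\inf_w\lim_{t\to\infty}\Big[4H(x(t))+\int_0^t\big(l-(u-u_0)^{\mathrm T}R(u-u_0)+4\gamma(|w|/2)\big)d\tau\Big].$$

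The upper bound on $l$ is the property established in [2] and in the proof of [1, Theorem 5]. The further requirement $l>0$ on $\operatorname{Int}\mathcal S$ in [1, Definition 7] cannot hold for a compact set with nonempty interior, because $l=0$ where $H$ is maximal.

**Example 1** (no phase margin). Let $\dot x=v$ in $\mathbb R^2\cong\mathbb C$, with $h=(1-|x|^2)/2$ and $u_0=ix$. Assumptions 1 and 2 hold with $M=|x|$. Since $L_fh=b^{\mathrm T}u_0=0$, the redesign in [1], applied to the quadratic-program filter, equals $u_0$ on $\mathcal S$.

Take the actuator $\dot z=u-z$, $v=(1-\varepsilon)u+\varepsilon z$. Inside $\mathcal S$, the characteristic equation is $(s-i(1-\varepsilon))(s+1)=i\varepsilon$. It has the root
$$s=i+\tfrac12(1-i)\varepsilon+O(\varepsilon^2).$$
For all small $\varepsilon>0$, every solution with $x(0)\ne0$ and $z(0)=0$ excites this unstable mode and leaves $\mathcal S$.

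## III. Sector Margins

### A. A Locally Bounded Controller

A *cutoff* is a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\delta']$ and $0$ on $[\delta,\infty)$, where $0<\delta'<\delta$. Put $\Theta(s)=\int_0^s\theta$.

Given a continuous $p:\mathbb R\to[0,\infty)$, let $N=\max\{2,1/\sigma_1\}M+|u_0|+1$ and
$$k=u_0+\theta(h)\,d,\qquad d=\begin{cases}\big(N+p(h)|b|\big)\dfrac b{|b|}-u_0,&b\ne0,\\[4pt]0,&b=0.\end{cases}\tag{6}$$
The unit-vector term comes from min-max control [16].

**Theorem 1.** Let Assumption 1 hold and let $\sigma_1>0$. Take $\theta\equiv1$ or, if $\mathcal S$ is compact, any cutoff. Then (6) is locally bounded, is inverse optimal for $u_0$, and has the sector margin $[\sigma_1,\infty)$.

**Proof.** Local boundedness is clear. Take $H=\Theta(h)$. Where $b\ne0$, we have $b^{\mathrm T}d\ge(N-|u_0|)|b|>0$, and we set
$$2R^{-1}=\frac{dd^{\mathrm T}}{b^{\mathrm T}d}+I-\frac{bb^{\mathrm T}}{|b|^2}.$$
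This matrix is positive definite and maps $b$ to $d$. Where $b=0$, set $R=I$. Then $k=u_0+2R^{-1}(L_{g_2}H)^{\mathrm T}$. The function $l$ is continuous because $b^{\mathrm T}d=N|b|+p|b|^2-b^{\mathrm T}u_0$ is.

Where $\theta(h)=1$,
$$-\frac l4=L_fh-\ell\gamma(2|L_{g_1}h|)+\frac{b^{\mathrm T}u_0+N|b|+p|b|^2}2\ge F\ge-\alpha(h).$$
In the cutoff case, $l$ is bounded on the compact set $\{h\ge\delta'\}$. Enlarging $\alpha$ on $(0,\infty)$ therefore gives $l\le4\tilde\alpha(h)$.

Now let $x\notin\mathcal S$ and $u^{\mathrm T}v\ge\sigma_1|u|^2$. If $b(x)\ne0$, then $k$ is continuous at $x$, and $u=|u|\,b/|b|$ with $|u|\ge N$. Hence
$$b^{\mathrm T}v=|b|\,\frac{u^{\mathrm T}v}{|u|}\ge\sigma_1N|b|\ge M|b|.$$
If $b(x)=0$, the inequality $b^{\mathrm T}v\ge M|b|$ holds for every $v$. By (3) and Young's inequality, all solutions satisfy
$$\dot h\ge-\alpha(h)-\gamma(|w|/2)\quad\text{a.e. while }h<0.$$
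The standard comparison argument [18], applied to $\max\{-h,0\}$, together with (2), gives (5). ∎

For $\theta\equiv1$ and $\sigma_1=1/2$, this contains the margin of [1, Theorem 5], with the same value function. The discontinuity of (6) on $\{b=0\}$ cannot be avoided in general.

**Example 2.** Let $\dot x_1=v$, $\dot x_2=-x_2$, $h=(1-|x|^2)/2$ and $u_0=1$. Both assumptions hold with $M=|x_1|$. The redesign in [1] contains the term $-2x_2^2/x_1$, which is unbounded on $\mathcal S$.

Suppose that a continuous $k$ is safe for all large constant gains $\sigma$. Then $x_2^2-\sigma x_1k\ge0$ on $\partial\mathcal S$ for all large $\sigma$. So $x_1k\le0$ there, and $k(0,1)=0$.

Suppose that $k$ is also inverse optimal. Each horizontal chord of $\mathcal S$ contains a point where $\partial H/\partial x_1=0$, and at that point $k=u_0=1$. Letting the chords shrink to $(0,1)$ gives $k(0,1)=1$. Thus no continuous inverse optimal controller has an infinite gain margin for this plant.

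### B. Equivalence with Achievability

**Theorem 2.** For a nonempty compact set $\mathcal S$, the following are equivalent.

1. Some feedback makes (1), with $v=u$, ISSf on $\mathcal S$ and ISS with respect to $\mathcal S$.
2. Assumption 1 holds with a smooth $h$.
3. For every $u_0$, every $\sigma_1>0$ and every compact subset of $\operatorname{Int}\mathcal S$, some inverse optimal feedback equals $u_0$ on that subset and has the sector margin $[\sigma_1,\infty)$.

The proof rests on the following converse result, proved in Appendix I.

**Lemma 1.** Statement 1 implies statement 2.

**Proof of Theorem 2.** Statement 2 implies statement 3 by Theorem 1, with $\delta$ below the minimum of $h$ on the given subset. Statement 3 with $\sigma_1=1$ implies statement 1. Lemma 1 closes the cycle. ∎

## IV. Disk Margins

A dynamic actuator can store energy while the state is far from the boundary and release it later. We bound this energy and build a barrier that is higher than the bound.

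Under Assumptions 1 and 2, let $\bar F$ be the function in (3) with $\bar M=M+1$ and $\bar\gamma=2\gamma$ in place of $M$ and $\gamma$. Strict convexity gives $\ell\bar\gamma(s)=2\ell\gamma(s/2)<\ell\gamma(s)$ for $s>0$. So $\bar F\ge F$, strictly unless $b=0$ and $L_{g_1}h=0$. At a boundary point of the latter kind, $F=L_fh$ is nonnegative and nonzero.

Hence $\bar F>0$ on $\{h\le0\}$. Also $\bar F\to\infty$ as $|x|\to\infty$. By compactness, there are $c,\delta_0>0$ with
$$\bar F\ge c\quad\text{on }\{h\le\delta_0\}.\tag{7}$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $0<\sigma_1<\sigma_2<\infty$, $\lambda>0$ and $0<\delta\le\delta_0$, and take a cutoff with $\delta'=\delta/2$. There are smooth positive functions $p_1,p_2$ with the following properties.

1. Controller (6) with $p=p_1$ is inverse optimal for $u_0$. It has both the sector margin $[\sigma_1,\infty)$ and the disk margin $\mathcal A(\sigma_1,\sigma_2,\lambda)$.
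2. The continuous controller $k=u_0+\theta(h)p_2(h)b$ is inverse optimal for $u_0$ and has the same disk margin. It is smooth if $u_0,g_2,h$ are.

Both controllers equal $u_0$ on $\{h\ge\delta\}$. For actuators in the disk, all solutions are bounded and exist for all $t\ge0$. If $\sigma_2\ge1$ and $\lambda\delta\le1$, both controllers satisfy
$$\sup_{\mathcal S}|k|\le\frac{C\sigma_2}{\lambda\delta},\tag{8}$$
with $C$ independent of $\sigma_2,\lambda,\delta$.

We prove a more general lemma, which is used again in Section V. Rescaling $h$ and subtracting the storage function follow the domination redesign [6], [9], and the exponential weighting follows [15]. The additional task is to absorb a non-gradient term while switching the correction off inside $\mathcal S$.

Consider a feedback of the form
$$q=(L_{g_2}\Psi)^{\mathrm T}+r,$$
where $\Psi\ge0$ is $C^1$ with compact support in $\operatorname{Int}\mathcal S$. Define
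$$E=\frac{(\sigma_2-\sigma_1)|r|^2}4+\frac{(\bar M+\sigma_1|r|)^2}{4\sigma_1}+(\bar M+|q|)^2+|L_f\Psi|.$$
We allow $\sigma_2=\infty$ when $r\equiv0$, and then omit the first term.

Let $E^*(s)$ be the supremum of $E$ on the compact set $\{h\ge s\}$, or zero if that set is empty. With a smooth probability density $\varrho$ supported in $[0,1]$, put
$$P(s)=1+\int_0^1E^*(s-\tau)\varrho(\tau)\,d\tau.$$
Then $P$ is smooth, positive and nonincreasing, and
$$E(x)\le P(h(x)),\qquad P(0)\le1+E^*(-1).\tag{9}$$
Finally, define the decreasing function
$$p(s)=A\,P(s)\,e^{4\lambda(\delta-s)/c},\qquad A=\max\Big\{\frac4c,\frac1{\lambda\delta'}\Big\}.\tag{10}$$

**Lemma 2.** Let Assumptions 1 and 2 hold, let $\lambda>0$, and take any cutoff with $\delta\le\delta_0$. Then $k=q+\theta(h)p(h)b$ has the disk margin $\mathcal A(\sigma_1,\sigma_2,\lambda)$, and all solutions are bounded and complete. If $q$ is continuous, then $k$ is inverse optimal for the nominal control $q$.

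**Proof.** Put $\varphi(s)=\int_0^s\theta p$.

*Step 1: A scalar inequality.* We claim that
$$\tfrac c2\varphi'(s)+\lambda\varphi(s)\ge P(s)\quad\text{for all }s.\tag{11}$$
For $s\ge\delta'$, we have $\lambda\varphi(s)\ge\lambda\delta'AP(\delta')\ge P(s)$. For $0\le s\le\delta'$, we have $\varphi\ge0$ and $\varphi'=p\ge4P/c$. For $s<0$, monotonicity of $P$ gives
$$-\lambda\varphi(s)\le\lambda AP(s)\int_s^\infty e^{4\lambda(\delta-\tau)/c}d\tau=\tfrac c4\,p(s),$$
and $\tfrac c4p(s)\ge P(s)$. This proves (11).

*Step 2: A barrier function for plant and actuator.* Let
$$B(x,z)=\Psi(x)+\varphi(h(x))-W(z).$$
We first compute $\dot B$ at an arbitrary point with $u=k(x)$. The coefficient of $v$ is $(L_{g_2}\Psi)^{\mathrm T}+\varphi'b=u-r$. Since $v=\sigma_1u+y$, inequality (4) gives
$$(u-r)^{\mathrm T}v-\dot W\ge\lambda W+\sigma_1|u|^2-\sigma_1|r||u|+\mu|y|^2-|r||y|.$$
Write $\gamma_w=\bar\gamma(|w|/2)$. Young's inequality and $\varphi'|b|=|u-q|$ give
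$$\varphi'(L_fh+L_{g_1}h\,w)\ge\varphi'(\bar F-\gamma_w)-\bar M(|u|+|q|).$$
Add these bounds and minimize the two quadratics in $|u|$ and $|y|$. With $C_\Psi=\max|L_{g_1}\Psi|$, the result is
$$\dot B\ge\lambda W+\varphi'(\bar F-\gamma_w)-E-C_\Psi|w|.\tag{12}$$

By (7), $\bar F\ge c$ wherever $\varphi'(h)\ne0$. If $\bar F\ge2\gamma_w$, then $\varphi'(\bar F-\gamma_w)\ge c\varphi'/2$. Otherwise (3) gives $h>\alpha^{-1}(-2\gamma_w)$, and so $\varphi'(h)\le p(\alpha^{-1}(-2\gamma_w))$. In both cases,
$$\varphi'(\bar F-\gamma_w)\ge\tfrac c2\varphi'-\gamma_w\,p(\alpha^{-1}(-2\gamma_w)).$$
Combining this with (9), (11), (12) and $\Psi\ge0$ yields
$$\dot B\ge-\lambda B-\hat\gamma(|w|),\tag{13}$$
where $\hat\gamma(|w|)=\gamma_w\,p(\alpha^{-1}(-2\gamma_w))+C_\Psi|w|$ is of class $K_\infty$.

For fixed $t,z,w$, the expression for $\dot B$ is continuous in $(x,u)$, and it is linear in the velocity. So (13) extends to all $u\in U(x)$ and to convex combinations. It therefore holds almost everywhere along every solution.

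*Step 3: The estimate.* The functions $\bar a_j(s)=-\varphi(-a_j(s))$ belong to $K_\infty$. Integrating (13), and using (2) and $\Psi=0$ outside $\mathcal S$, we obtain
$$\bar a_1(|x(t)|_{\mathcal S})\le e^{-\lambda t}\big[\bar a_2(|x(0)|_{\mathcal S})+W(z(0))\big]+\hat\gamma(\|w\|_t)/\lambda.$$
This implies (5) and bounds $x$. Since $\Psi+\varphi(h)$ is bounded above and $B$ is bounded below along the solution, $z$ is bounded too.

*Step 4: Inverse optimality.* Take $H=\Theta(h)$, $R=2I/p(h)$ and the weight $\bar\gamma$. On $\{h\le\delta'\}$, we have $p\ge4(\bar M+|q|)^2/c$. Hence
$$-\frac l4\ge\bar F-(\bar M+|q|)|b|+\frac p2|b|^2\ge\bar F-\frac c8\ge\frac{\bar F}2\ge-\frac{\alpha(h)}2.$$
On the compact set $\{h\ge\delta'\}$, the continuous function $l$ is bounded. This gives the required $\tilde\alpha$. ∎

**Proof of Theorem 3.** Apply Lemma 2 with $\Psi=0$. For part 1, let $q$ be controller (6) with $p=0$. The resulting $k$ is again of the form (6), so Theorem 1 also applies to it. For part 2, let $q=u_0$.

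In both cases, $q$ is bounded on $\{h\ge-1\}$ independently of $\sigma_2,\lambda,\delta$. Thus $P(0)\le C_1\sigma_2$ by (9). If $\lambda\delta\le1$, then $A\le C_2/(\lambda\delta)$, and the exponential in (10) is at most $e^{4/c}$ for $s\ge0$. This proves (8). ∎

Transversality can always be gained by an arbitrarily small enlargement of the safe set.

**Corollary 1.** Let $\mathcal S$ be compact and let statement 1 of Theorem 2 hold. Every neighborhood of $\mathcal S$ contains a compact set $\mathcal S_\varepsilon\supset\mathcal S$ to which Theorem 3 applies, with controllers that equal $u_0$ on all of $\mathcal S$.

**Proof.** Take $h$ from Lemma 1 and put $\mathcal S_\varepsilon=\{h\ge-\varepsilon\}$. On $\{h=-\varepsilon\}$, we have $F\ge-\alpha(-\varepsilon)>0$, so $L_fh$ and $b$ do not both vanish there. Thus $h+\varepsilon$ is a barrier candidate for $\mathcal S_\varepsilon$ that satisfies both assumptions. Take $\varepsilon$ small and $\delta\le\varepsilon$. ∎

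## V. Limits on Achievable Margins

The lower bounds in this section take $w=0$. They use the following lemma, proved in Appendix II, which builds an actuator that produces a prescribed motion. The actuators are linear, time-varying and of first order, with $W=z^2/2$.

**Lemma 3.** Let $k$ be a feedback, $0<\sigma_1<\sigma_2\le\infty$ and $\lambda\ge0$.

1. Suppose that $k$ is continuous near $x_*\in\operatorname{Int}\mathcal S$ and $k(x_*)\ne0$. For some actuator in $\mathcal A(\sigma_1,\sigma_2,\lambda)$, a solution that starts in $\mathcal S$ with $z=0$ reaches $x_*$ with $z>0$.
2. Suppose that a solution has reached a point $x_*$ with $z>0$ and stored energy $W_0$, and reset time to zero. Let $x(\cdot)$ be a trajectory of (1) on $[0,T]$ from $x_*$, with a bounded measurable input $v$. If the solution of
$$\dot{\mathcal E}=-\lambda\mathcal E+Q(k(x),v),\qquad\mathcal E(0)=W_0,\tag{14}$$
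stays positive on $[0,T]$, then the actuator can be continued within its class so that the closed loop follows $x(\cdot)$.

### A. The Half-Plane Margin

A *path* is a solution of $\xi'=g_2(\xi)\omega$ on an interval $[0,L]$, with $\omega$ piecewise continuous and $|\omega|=1$. Its *length* is $L$, and the *work* of $k$ along it is $\int_0^Lk(\xi)^{\mathrm T}\omega\,d\tau$. A *loop* is a closed path in $\operatorname{Int}\mathcal S$. We call $u_0$ *conservative* if its work vanishes on every loop.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix $\sigma_1,\lambda>0$.

1. Suppose that $u_0=(L_{g_2}\psi)^{\mathrm T}$ on $\operatorname{Int}\mathcal S$ for some $\psi\in C^1(\operatorname{Int}\mathcal S)$. For every $\delta\in(0,\delta_0]$, some continuous feedback equals $u_0$ on $\{h\ge\delta\}$ and has the margin $\mathcal A(\sigma_1,\infty,\lambda)$.
2. Suppose that a feedback $k$ is continuous near a loop and does nonzero work on it. If a bounded input can steer (1) from the loop out of $\mathcal S$, then $k$ does not have this margin.
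3. Suppose that either
   - (a) $g_2,u_0$ are smooth and the columns of $g_2$ are bracket generating on $\mathbb R^n$; or
   - (b) $g_2$ is constant with full column rank, $u_0$ is $C^1$, and $\mathcal S$ is convex.

   Then a feedback that equals $u_0$ on $\{h\ge\delta\}$ and has this margin exists for every $\delta\in(0,\delta_0]$ if and only if $u_0$ is conservative.

**Proof.** *Part 1.* Add a constant to $\psi$ so that $\psi\ge0$ on $\{h\ge\delta'\}$, and put
$$\Psi=(1-\theta(h))\psi,\qquad r=(1-\theta(h))\big(u_0-(L_{g_2}\psi)^{\mathrm T}\big),\tag{15}$$
extended by zero. Then $q=(L_{g_2}\Psi)^{\mathrm T}+r$ equals $u_0$ on $\{h\ge\delta\}$. Here $r\equiv0$, so Lemma 2 applies with $\sigma_2=\infty$.

*Part 2.* Orient the loop so that its work $\Gamma$ is positive, and extend it periodically. Move its starting point to a minimizer of the periodic function $\int_0^\tau k(\xi)^{\mathrm T}\omega-\Gamma\tau/L$. Then
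$$\int_0^\tau k(\xi)^{\mathrm T}\omega\ge\Gamma\tau/L\quad\text{for all }\tau\ge0.\tag{16}$$
In particular $k(\xi(0))\ne0$. By Lemma 3(1), the closed loop can reach $\xi(0)$ with some energy $W_0>0$.

Let a bounded input on $[0,T_1]$ steer $\xi(\tau_1)$ out of $\mathcal S$. It does the same for all nearby initial states, and $|Q|\le C$ along these motions because $k$ is locally bounded. Choose $\tau_2\equiv\tau_1\pmod L$ with $\Gamma\tau_2/L>CT_1e^{\lambda T_1}$.

Apply $v(t)=\nu\omega(\nu t)$ for $0\le t\le\tau_2/\nu$. In the time $\tau=\nu t$,
$$x'=g_2(x)\omega+\frac{f(x)}\nu,\qquad\mathcal E'=k(x)^{\mathrm T}\omega-\frac{\lambda\mathcal E+\sigma_1|k(x)|^2}\nu.$$
As $\nu\to\infty$, we have $x\to\xi$ and $\mathcal E\to W_0+\int_0^\tau k(\xi)^{\mathrm T}\omega$ uniformly on $[0,\tau_2]$. By (16), for large $\nu$ the energy stays positive and ends above $CT_1e^{\lambda T_1}$. It therefore stays positive during the exit motion as well. Lemma 3(2) gives a solution that starts in $\mathcal S$ at rest and leaves $\mathcal S$.

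*Part 3.* From every point, some path leads out of $\mathcal S$. This follows from the Chow–Rashevskii theorem [21] in case (a), and from compactness in case (b). Fast traversal, as above, lets (1) approximate such a path. If $u_0$ does nonzero work on a loop, part 2 therefore excludes every $\delta$ below the minimum of $h$ on that loop.

Conversely, let $u_0$ be conservative. We construct $\psi$ for part 1.

In case (a), any two points of a component of $\operatorname{Int}\mathcal S$ are joined by a path in that component. Define $\psi(x)$ as the work along such a path from a base point. The proof of the Chow–Rashevskii theorem [21, Section 3.2] gives, at each $\bar x$, a short composition of flows of the columns of $g_2$ whose endpoint map, as a function of the flow times, is a submersion at a preimage of $\bar x$. The work depends smoothly on these times, so $\psi$ is smooth near $\bar x$. Differentiating along the flows gives $L_{g_2}\psi=u_0^{\mathrm T}$.

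In case (b), choose linear coordinates $x=(x_a,x_b)$ with $g_2=[0\ \ I]^{\mathrm T}$. Convexity and a partition of unity give a smooth $j$ with $(x_a,j(x_a))\in\operatorname{Int}\mathcal S$ for all $x\in\operatorname{Int}\mathcal S$. Let $\psi(x)$ be the work along the segment from $(x_a,j(x_a))$ to $x$. This function is $C^1$. Vanishing of the work on triangles gives $\partial\psi/\partial x_b=u_0^{\mathrm T}$. ∎

**Remark 1.** In case (b), every single-input nominal control is conservative. A linear control $u_0=Kx$ is conservative exactly when $Kg_2$ is symmetric, provided that $\operatorname{Int}\mathcal S\neq\emptyset$. The feedback in part 1 is inverse optimal for the tapered nominal control $q$. By Example 2, it cannot in general be inverse optimal for $u_0$ itself.

### B. The Least Control Amplitude

Define
$$\kappa=\sup_{\text{loops}}\frac{\text{work of }u_0}{\text{length}},\qquad b_{\max}=\max_{\partial\mathcal S}|b|.$$
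Let $\Pi(\sigma_2,\delta)$ be the infimum of $\sup_{\mathcal S}|k|$ over all feedbacks, inverse optimal or not, that equal $u_0$ on $\{h\ge\delta\}$ and have the margin $\mathcal A(\sigma_1,\sigma_2,\lambda)$.

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose that $g_2$ is square and invertible on $\mathcal S$, and that $\operatorname{Int}\mathcal S$ is connected. For fixed $\sigma_1,\lambda>0$,
$$\lim_{\delta\to0}\,\liminf_{\sigma_2\to\infty}\frac{\lambda\delta\,\Pi(\sigma_2,\delta)}{\sigma_2}=\lim_{\delta\to0}\,\limsup_{\sigma_2\to\infty}\frac{\lambda\delta\,\Pi(\sigma_2,\delta)}{\sigma_2}=\frac{\kappa^2b_{\max}}4.$$

Thus, when $\kappa>0$, the bound (8) has the optimal order in $\sigma_2$ and $\delta$. In Example 1, $\kappa=b_{\max}=1$, and the least amplitude is asymptotically $\sigma_2/(4\lambda\delta)$.

**Proof.** Below, $O(\cdot)$ refers to $\sigma_2\to\infty$ with all other choices fixed. Note that $\mu\sigma_2\to1$, and that $b\ne0$ on $\partial\mathcal S$ by Assumption 2.

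*Step 1: Upper bound.* We adapt the construction of Mañé's potential; see [20]. Fix a base point, and let $\psi_0(x)$ be the infimum of $\int(\kappa+u_0^{\mathrm T}\omega)\,d\tau$ over paths in $\operatorname{Int}\mathcal S$ from that point to $x$. This integral is nonnegative on loops, so closing the paths with one fixed return path shows that $\psi_0$ is finite.

Along any path in $\operatorname{Int}\mathcal S$, the increment of $\psi_0$ is at most $\int(\kappa+u_0^{\mathrm T}\omega)\,d\tau$. Since $g_2$ is invertible, $\psi_0$ is locally Lipschitz. At its points of differentiability, $L_{g_2}\psi_0\,\omega\le\kappa+u_0^{\mathrm T}\omega$ for all unit vectors $\omega$. Hence $|u_0-(L_{g_2}\psi_0)^{\mathrm T}|\le\kappa$ almost everywhere.

Fix $\delta'<\delta$ and $\varepsilon>0$. Because $g_2$ and $u_0$ are continuous, mollification gives a function $\psi$, smooth near $\{h\ge\delta'\}$, with
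$$|u_0-(L_{g_2}\psi)^{\mathrm T}|\le\kappa+\varepsilon\quad\text{on }\{h\ge\delta'\}.$$
Make $\psi$ nonnegative there by adding a constant, and apply Lemma 2 with (15). By (9), $P(0)\le\sigma_2(\kappa+\varepsilon)^2/4+O(1)$. For small $\delta$, we have $A=1/(\lambda\delta')$, and so
$$\limsup_{\sigma_2\to\infty}\frac{\Pi}{\sigma_2}\le\frac{(\kappa+\varepsilon)^2}{4\lambda\delta'}\,e^{4\lambda\delta/c}\max_{0\le h\le\delta}|b|.$$
Let $\varepsilon\to0$ and $\delta'\to\delta$. Then multiply by $\lambda\delta$ and let $\delta\to0$.

*Step 2: Choice of paths for the lower bound.* We may assume that $\kappa>0$. Fix a loop whose ratio of work to length is $\kappa'>0$.

Choose $x^\circ\in\partial\mathcal S$ with $|b(x^\circ)|=b_{\max}$. A short path through $x^\circ$ with $\omega=-b/|b|$ satisfies $dh/d\tau=-|b|$. Join the loop to its initial point within $\operatorname{Int}\mathcal S$, and call the result the exit path. For small $\delta$, the loop lies in $\{h>\delta\}$, and the part of the exit path in $\{0\le h<\delta\}$ has length
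$$L_\delta=(1+o(1))\,\delta/b_{\max}\qquad(\delta\to0).$$
The plant follows a path at speed $\nu$ under the input $v=\nu\omega-g_2^{-1}f$.

Let $k$ be admissible in the definition of $\Pi$, and put $\bar k=\sup_{\mathcal S}|k|$. We show, uniformly in $k$, that
$$\bar kL_\delta\ge\frac{\kappa'^2}{4\mu\lambda}-O(\mu^{-1/2}).\tag{17}$$
We may assume that $\bar kL_\delta\le\kappa'^2/(4\mu\lambda)$, so that $\bar k=O(1/\mu)$.

*Step 3: Storing energy.* Traverse the loop at speed $\nu=\kappa'/(2\mu)$. There $k=u_0$ and $y=\nu\omega+O(1)$, so
$$Q=\nu(u_0^{\mathrm T}\omega-\kappa')+\frac{\kappa'^2}{4\mu}+O(1).$$
The first term is the time derivative of a periodic function bounded independently of $\mu$. Integration by parts shows that the periodic solution of the differential equation in (14) is
$$\mathcal E_p(t)=\frac{\kappa'^2}{4\mu\lambda}+O(1),$$
which is positive for small $\mu$.

Start at a time when $\mathcal E_p$ is minimal. The solution with zero initial value is
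$$\mathcal E_p(t)-e^{-\lambda t}\mathcal E_p(0)\ge(1-e^{-\lambda t})\,\mathcal E_p(0).$$
Thus $Q>0$ initially. Since $Q(0,v)\le0$, the control $u_0$ is nonzero at the starting point, and Lemma 3(1) supplies $W_0>0$. The solution of (14) then stays positive and approaches $\mathcal E_p$. After enough turns, it reaches the start of the exit path with the value $\kappa'^2/(4\mu\lambda)+O(1)$.

*Step 4: Crossing the layer.* Traverse the exit path at speed $\nu=\mu^{-3/2}$. Up to $x^\circ$, we have $|y|\le\nu(1+O(\mu^{1/2}))$, and the travel time is $O(1/\nu)$. Outside the layer, $k=u_0=O(1)$. Therefore
$$\int|Q|\,dt\le\big(\bar kL_\delta+O(1)\big)\big(1+O(\mu^{1/2})\big)+O(\mu\nu)=\bar kL_\delta+O(\mu^{-1/2}).$$
The decay term in (14) removes only $O(\mu^{1/2})$ of the stored energy. So, up to $x^\circ$,
$$\mathcal E\ge\frac{\kappa'^2}{4\mu\lambda}-\bar kL_\delta-O(\mu^{-1/2}).$$
If the right-hand side were positive, $\mathcal E$ would stay positive slightly beyond $x^\circ$, because $k$ is locally bounded. Lemma 3(2) would then contradict (5). This proves (17).

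Finally, let $\sigma_2\to\infty$, then $\delta\to0$, then $\kappa'\to\kappa$. ∎

### C. The Remaining Hypotheses

None of transversality, compactness and $\lambda>0$ can be deleted from Theorem 3. In the examples below, $\sigma_0\in(\sigma_1,\sigma_2)$, and $Q_0>0$ is defined by $Q(u,\sigma_0u)=Q_0|u|^2$.

**Example 3** (transversality). Let $\dot x_1=v-1$, $\dot x_2=x_2(1-x_2^2)$ and $h=(1-|x|^2)/2$. With $M=1+|x_1|$, we have $F\ge x_1^2+x_2^4-x_2^2\ge-2h$, so Assumption 1 holds. Transversality fails at $(0,1)$, and a safe solution starting there must remain there.

Suppose that some feedback has a disk margin. Start at $(0,1)$ with actuator (18) of Appendix II, with $\zeta=1$ and $z(0)=0$. Safety forces the convexified command to equal $1/\sigma_0$, so $z(1)>0$. Lemma 3(2) now permits $v=0$ for a short time, and the state leaves $\mathcal S$. Hence no feedback has a disk margin.

**Example 4** (compactness). Let $\dot x=v$, $h=x$ and $u_0=-x^2$, so that Assumption 1 holds with $M=|x|$. Let $k=u_0$ for $x\ge\delta$. Apply Lemma 3(1) at a large $x_*$, and then use $v=\sigma_0u_0$. The state reaches $\delta$ within time $1/(\sigma_0\delta)$, with
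$$\mathcal E\ge e^{-\lambda/(\sigma_0\delta)}\,Q_0\,\frac{x_*^3-\delta^3}{3\sigma_0}.$$
Exiting with $v=-1$ requires an energy that does not depend on $x_*$. By Lemma 3(2), $k$ has no disk margin.

**Example 5** (fading). In Example 1, take $\lambda=0$ and $\delta<3/8$. The input $v=\sigma_0u_0$ keeps the state on the circle $|x|=1/2$ and gives $\dot{\mathcal E}=Q_0/4$. The energy eventually suffices for a radial exit. By Lemma 3, no feedback equal to $u_0$ on $\{h\ge\delta\}$ has the margin $\mathcal A(\sigma_1,\sigma_2,0)$.

## VI. Conclusion

Under Assumption 1, inverse optimal ISSf controllers can be given any sector margin $[\sigma_1,\infty)$ by a locally bounded feedback. On compact safe sets with transversal boundary, they can also be given any finite disk margin with a positive fading rate, while acting inside the safe set only in a thin layer. The half-plane margin of optimal stabilizers carries over for potential nominal controls. It can fail otherwise, because a circulating nominal control charges the actuator.

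Two limitations remain. Our actuator classes have direct feedthrough, so they exclude strictly proper lags and pure delays. Our lower bounds use time-varying actuators, and we have not determined whether linear time-invariant ones give the same thresholds.

## Appendix I: Proof of Lemma 1

We follow the small-gain reduction of [18] and the choice of $\gamma$ in [7], which is also used in [1].

Let $k$ satisfy (5) for $v=u$, and put $\chi(s)=\rho^{-1}(s/2)$. Consider
$$\dot x\in\mathcal F(x):=f(x)+g_2(x)\operatorname{co}U(x)+\{g_1(x)w:|w|\le\chi(|x|_{\mathcal S})\}.$$
The map $\mathcal F$ is upper semicontinuous with nonempty compact convex values. By measurable selection, each of its solutions solves the closed loop for some $w$ with $|w(t)|\le\chi(|x(t)|_{\mathcal S})$.

Estimate (5) then gives $\sup_t|x(t)|_{\mathcal S}\le2\beta(|x(0)|_{\mathcal S},0)$. Hence solutions are complete and $\mathcal S$ is stable. Restarting (5) at late times gives $\limsup|x(t)|_{\mathcal S}\le\frac12\limsup|x(t)|_{\mathcal S}$, so $\mathcal S$ attracts every solution.

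For such an inclusion and a compact, stable, globally attractive set, the converse theorem of Teel and Praly [17] gives a smooth $V$ and $a_1,a_2\in K_\infty$ with
$$a_1(|x|_{\mathcal S})\le V(x)\le a_2(|x|_{\mathcal S}),\qquad\max_{\xi\in\mathcal F(x)}\nabla V(x)\,\xi\le-V(x).$$

Since $\nabla V=0$ on the compact set $\mathcal S$, some $\pi\in K_\infty$ satisfies $|L_{g_1}V|\le\pi(|x|_{\mathcal S})$. Define $\gamma$ by $\gamma(0)=0$ and $(\gamma')^{-1}(s)=\frac12\chi(\pi^{-1}(s/2))$. Then $\ell\gamma(2s)\le s\,\chi(\pi^{-1}(s))$, and so
$$\ell\gamma(2|L_{g_1}V|)\le|L_{g_1}V|\,\chi(|x|_{\mathcal S}).$$

Choose a continuous $M\ge|k|$ and a smooth $h_+\ge0$ with $\{h_+>0\}=\operatorname{Int}\mathcal S$. Then $h=h_+-V$ is a smooth barrier candidate. Outside $\mathcal S$, the last two displays give $F\ge V=-h$.

On $\partial\mathcal S$, we have $\nabla h=0$ and hence $F=0$. By compactness, $\max\{|F(x)|:0\le h(x)\le s\}$ is bounded and nondecreasing in $s$, and it tends to zero with $s$. It is therefore bounded by a $K_\infty$ function. Using that function for $s\ge0$, and $\alpha(s)=s$ for $s<0$, gives (3). ∎

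## Appendix II: Proof of Lemma 3

*Part 1.* Take $\sigma_0\in(\sigma_1,\sigma_2)$, so that $Q(u,\sigma_0u)=Q_0|u|^2$ with $Q_0>0$. For a constant vector $\zeta$, consider
$$\dot z=-\Big(\frac\lambda2+\frac{|\zeta|^2}{4Q_0}\Big)z+\zeta^{\mathrm T}u,\qquad v=\sigma_0u.\tag{18}$$
Completing a square gives $z\dot z\le-\lambda z^2/2+Q_0|u|^2$, which is (4).

Put $\zeta=k(x_*)$. By Peano's theorem, $\dot x=f+\sigma_0g_2k$ has a solution that ends at $x_*$. On a short enough interval, it lies in $\operatorname{Int}\mathcal S$ and satisfies $\zeta^{\mathrm T}k(x)>0$. Starting from $z=0$, it ends with $z>0$.

*Part 2.* For any bounded measurable $\zeta(t)$, the actuator
$$\dot z=-\Big(\frac\lambda2+\mu|\zeta(t)|^2\Big)z+\zeta(t)^{\mathrm T}u,\qquad v=\sigma_1u+\zeta(t)z\tag{19}$$
has $y=\zeta z$ and satisfies (4) with equality. Along the prescribed trajectory, set
$$z(t)=\sqrt{2\mathcal E(t)},\qquad\zeta(t)=\frac{v(t)-\sigma_1k(x(t))}{z(t)},$$
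and set $\zeta=0$ after time $T$. This $\zeta$ is bounded and measurable because $\mathcal E$ has a positive minimum. By (14), $z$ solves (19) with $u=k(x(t))$, and the output is the prescribed $v$. The storage function is $z^2/2$ before and after the switch to (19), so the concatenated actuator stays in the class. ∎
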